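# Convergence theorems for the S-mapping of a strict pseudo-contraction and for Mann's iteration in reverse order

Claude

*Autonomous unpublished manuscript*

## Abstract

The S-mapping is a limit of nested mappings with three coefficients at each level. We study it in Hilbert spaces when the same $\kappa$-strict pseudo-contraction, assumed to have a fixed point, is used at every level. Among the coefficients that make each relaxed step nonexpansive, we characterize those for which the limit always exists strongly, always exists weakly, and always exists in finite dimensions. The three conditions are different. In particular, for nonexpansive mappings with fixed points and step sizes in $(0,1]$ bounded away from zero, Mann's iteration composed in reverse order always converges weakly if and only if the step sizes tend to a limit smaller than $1$. We also treat arbitrary infinite families, and periodic families with no anchor and step sizes of bounded variation.

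**Keywords:** S-mapping, strict pseudo-contraction, Mann iteration, backward composition, weak convergence

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\kappa\in[0,1)$ is fixed. A mapping $T:C\to C$ is a *$\kappa$-strict pseudo-contraction* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C.$$
Its fixed point set is written $F(T)$.

Suppose that $F(T)\neq\emptyset$, and consider Mann's iteration
$$x_{n+1}=M_nx_n,\qquad M_n=\alpha_nI+(1-\alpha_n)T.\tag{1.1}$$
Browder and Petryshyn [1] obtained weak convergence for constant $\alpha_n\in(\kappa,1)$. For variable $\alpha_n\in(\kappa,1)$, the condition
$$\sum_n(\alpha_n-\kappa)(1-\alpha_n)=\infty\tag{1.2}$$
suffices, by Reich [2] for $\kappa=0$ and by Marino and Xu [3] in general. Genel and Lindenstrauss [4] showed that the convergence need not be strong.

Let $T_1,T_2,\ldots$ be $\kappa$-strict pseudo-contractions with a common fixed point, and let $\alpha_1^j,\alpha_2^j,\alpha_3^j\ge0$ have sum $1$. In 2011, Kangtunyakarn [5] studied the mappings
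$$\begin{aligned}U_{n,n+1}&=I,\\ U_{n,j}&=\alpha_1^jT_jU_{n,j+1}+\alpha_2^jU_{n,j+1}+\alpha_3^jI,\quad j=n,\ldots,1,\\ S_n&=U_{n,1}.\end{aligned}\tag{1.3}$$
It is proved there that the *S-mapping* $Sx=\lim_nS_nx$ exists if all coefficients lie in $(\kappa,1)$ and $\alpha_1^j+\alpha_2^j\le b<1$. We call $\alpha_3^j$ the *anchor* of level $j$.

For $\kappa=0$ and $\alpha_2^j=0$, (1.3) is the W-mapping of Shimoji and Takahashi [6]. Sulaver [7, Proposition 3.3] recently showed that, for $\alpha_1^j\in(0,1)$, its limit exists for all families exactly when $\prod_j\alpha_1^j=0$. These existence proofs use the contraction supplied by the anchors. The classical theory of backward iteration also rests on contraction [8].

The middle coefficient in (1.3) allows a different situation. If $T_j=T$, $\alpha_2^j=\alpha_j$ and $\alpha_3^j=0$, then
$$S_n=M_1M_2\cdots M_n.$$
This is (1.1) in reverse order. There is no strict contraction, and the usual monotonicity argument is unavailable because $S_{n+1}x$ is not computed from $S_nx$.

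**Question.** For which coefficients does the S-mapping generated by $T,T,\ldots$ exist, as a strong or as a weak limit, for every $T$ with a fixed point?

We answer this under the standing assumption
$$\alpha_3^j<1,\qquad\alpha_2^j\ge\kappa(\alpha_1^j+\alpha_2^j),\quad\forall j.\tag{1.4}$$
The hypotheses of [5] imply (1.4), and its second inequality is automatic when $\kappa=0$.

Three consequences of Theorem 3.1, all with $\kappa=0$, illustrate the answer.

* Without anchors, $S_nx$ converges weakly whenever $\alpha_1^j$ tends to a limit smaller than $1$, however slowly.
* Without anchors and with $\alpha_1^j=j/(j+1)$, condition (1.2) holds and $S_nx$ converges in finite dimensions. In $\ell^2$ it can fail to converge weakly.
* Let $\alpha_1^j=\alpha_2^j$. The weak limit always exists for $\alpha_3^j=0$ and for $\alpha_3^j=1/(j+1)$, but it can fail to exist for the intermediate choice $\alpha_3^j=1/(j+1)^2$.

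Our proof of weak convergence compares $S_nx$ with a forward orbit. This idea comes from the theory of almost-orbits, surveyed in [9], where explicit schemes are usually compared under square summability of the steps. Lemma 2.2 allows us to use square integrability of the velocity of the forward orbit instead.

## 2 Preliminaries

Put
$$\theta_j=1-\alpha_3^j,\qquad\Theta=\prod_{j=1}^\infty\theta_j,\qquad\lambda_j=\frac{\alpha_1^j}{(1-\kappa)\theta_j},\qquad t_n=\sum_{j=1}^n\lambda_j.$$
By (1.4), $\theta_j>0$ and $\lambda_j\in[0,1]$.

A mapping $T$ is a $\kappa$-strict pseudo-contraction exactly when $V=\kappa I+(1-\kappa)T$ is nonexpansive [1]. With $A=I-V$, both properties are equivalent to
$$2\langle Ay-Ay',y-y'\rangle\ge\|Ay-Ay'\|^2.\tag{2.1}$$
For $\mu\in[0,1]$ and $k\le n$, set
$$R_\mu=I-\mu A,\qquad Y_{k,n}=R_{\lambda_{k+1}}\cdots R_{\lambda_n}.$$
These are nonexpansive self-mappings of $C$. When $T_j=T$, (1.3) becomes
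$$U_{n,j}x=(1-\theta_j)x+\theta_jR_{\lambda_j}U_{n,j+1}x.\tag{2.2}$$

Fix $x\in C$ and $p\in F(T)$, and let $d=\|x-p\|$. All points generated from $x$ lie in the ball of radius $d$ about $p$, on which $\|Ay\|\le2d$. Changing one factor at a time gives
$$\|R_{\mu_l}\cdots R_{\mu_1}x-R_{\nu_l}\cdots R_{\nu_1}x\|\le2d\sum_i|\mu_i-\nu_i|.\tag{2.3}$$
We also use the standard inequalities
$$\|R_\mu y-p\|^2\le\|y-p\|^2-\mu(1-\mu)\|Ay\|^2,\qquad\|AR_\mu y\|\le\|Ay\|.\tag{2.4}$$

For $0<\lambda\le1$, let $\xi_\lambda:[0,\infty)\to C$ be the piecewise affine curve with nodes $\xi_\lambda(k\lambda)=R_\lambda^kx$. Let $\xi_0:[0,\infty)\to C$ solve $\xi'=-A\xi$, $\xi(0)=x$. It is obtained by Picard iteration in $C$ from
$$\xi(t)=e^{-t}x+\int_0^te^{r-t}V\xi(r)\,dr.$$
Each $\xi_\lambda$ is $2d$-Lipschitz. For almost every $r$,
$$\xi_\lambda'(r)=-A\xi_\lambda(\bar r),\tag{2.5}$$
where $\bar r=\lambda\lfloor r/\lambda\rfloor$ if $\lambda>0$, and $\bar r=r$ if $\lambda=0$.

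**Lemma 2.1** (see [1, 9]). *Let $0\le\lambda<1$. Then $\int_0^\infty\|\xi_\lambda'\|^2\le d^2/(1-\lambda)$ and $A\xi_\lambda(t)\to0$. Moreover, $\xi_\lambda(t)$ converges weakly to a point $Q_\lambda x$, and $Q_\lambda$ is a nonexpansive retraction of $C$ onto $F(T)$.*

**Lemma 2.2.** *Let $0\le\mu<1$, $y\in C$ and $\zeta\in H$. Let $\omega:J\to C$ be piecewise continuous on a compact interval of length $|J|>0$. Then*
$$\Big\|R_\mu y-\zeta+\frac{\mu}{|J|}\int_JA\omega\Big\|^2\le\|y-\zeta\|^2+\frac{\mu}{(1-\mu)|J|}\int_J\|\omega-\zeta\|^2.$$

*Proof.* Fix $r\in J$ and put $\Delta=Ay-A\omega(r)$. By (2.1),
$$\begin{aligned}\|y-\zeta-\mu\Delta\|^2&\le\|y-\zeta\|^2-\mu(1-\mu)\|\Delta\|^2+2\mu\|\Delta\|\|\omega(r)-\zeta\|\\&\le\|y-\zeta\|^2+\frac\mu{1-\mu}\|\omega(r)-\zeta\|^2.\end{aligned}$$
Average over $J$ and apply Jensen's inequality. □

**Lemma 2.3.** *Let $\lambda,\mu_1,\ldots,\mu_l\in[0,1]$, $\sigma=\sum_i\mu_i$ and $W=R_{\mu_l}\cdots R_{\mu_1}$.*

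*(a) With $K_0=2$ and $K_\lambda=8/\lambda$ for $\lambda>0$,*
$$\|Wx-\xi_\lambda(\sigma)\|\le K_\lambda d\sum_i\mu_i|\mu_i-\lambda|.$$

*(b) If $\lambda<1$ and all $\mu_i\le b<1$, then for $y\in C$ and $s\ge1$,*
$$\|Wy-\xi_\lambda(s+\sigma)\|^2\le\|y-\xi_\lambda(s)\|^2+\frac1{1-b}\int_{s-1}^\infty\|\xi_\lambda'\|^2.$$

*Proof.* (a) Since $A$ is $2$-Lipschitz, $\|R_\mu\xi_0(s)-\xi_0(s+\mu)\|\le2d\mu^2$. Adding these errors settles the case $\lambda=0$.

For $\lambda>0$, let $\nu_i$ be a point of $\{0,\lambda\}$ nearest to $\mu_i$. Then
$$|\mu_i-\nu_i|\le(2/\lambda)\mu_i|\mu_i-\lambda|,\qquad R_{\nu_l}\cdots R_{\nu_1}x=\xi_\lambda\Big(\sum_i\nu_i\Big).$$
Now use (2.3) and the Lipschitz bound for $\xi_\lambda$.

(b) For a step $\mu\in(0,b]$ beginning at time $s'\ge s$, apply Lemma 2.2 with $J=[s',s'+\mu]$, $\zeta=\xi_\lambda(s')$ and $\omega(r)=\xi_\lambda(\bar r)$. For $r\in J$, both $\bar r$ and $s'$ belong to $[r-1,r]$. Hence (2.5) and the Cauchy–Schwarz inequality give
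$$\|R_\mu y-\xi_\lambda(s'+\mu)\|^2\le\|y-\xi_\lambda(s')\|^2+\frac1{1-b}\int_J\int_{r-1}^r\|\xi_\lambda'(v)\|^2\,dv\,dr.$$
Sum over the steps and interchange the integrals. □

**Definition 2.1.** Suppose that $t_n\to\infty$. We call $\lambda\in[0,1]$ the *essential limit* of $\{\lambda_j\}$ if
$$\lim_{t\to\infty}\ \sum_{j:\,t<t_j\le t+1}\lambda_j|\lambda_j-\lambda|=0.\tag{2.6}$$

The $\lambda_j$ occurring in one such sum add up to at most $2$, so an ordinary limit is an essential limit. Conversely, (2.6) gives $\lambda_j|\lambda_j-\lambda|\to0$. Thus $\limsup_j\lambda_j\le\lambda$, and the two notions agree if $\inf_j\lambda_j>0$. They differ in general: the sequence $\lambda_{2j-1}=1/2$, $\lambda_{2j}=1/(j+1)$ has essential limit $1/2$.

The last lemma gives an explicit form, valid for all step sizes at once, of the phenomenon found in [4]. Let $g_t$ be the centered Gaussian density on $\mathbb R$ with variance $t$, and put $\gamma_t=\sqrt{g_t}$. On $L^2(\mathbb R)$ define
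$$Gy=(g_1*y^2)^{1/2},\qquad G_\mu=(1-\mu)I+\mu G.$$

**Lemma 2.4.** *The mapping $G$ is nonexpansive, norm preserving and positively homogeneous, and it preserves the order of nonnegative functions. There is $\tau>1$ such that*
$$\|G_{\mu_l}\cdots G_{\mu_1}\gamma_\tau-\gamma_{\tau+\mu_1+\cdots+\mu_l}\|\le\tfrac12$$
*for every $l$ and all $\mu_1,\ldots,\mu_l\in[0,1]$.*

*Proof.* Fubini's theorem gives $\|Gy\|=\|y\|$, and Minkowski's inequality gives $|Gy-Gy'|\le G(y-y')$ pointwise. So $G$ is nonexpansive. Homogeneity and order preservation are clear.

We have $G\gamma_t=\gamma_{t+1}$. By scaling, $\|\partial_t^2\gamma_t\|=c/t^2$ for a constant $c>0$. The error bound for linear interpolation yields, for $t>1$,
$$\|G_\mu\gamma_t-\gamma_{t+\mu}\|\le\frac{c\mu}{t^2}\le c\int_t^{t+\mu}\frac{dr}{(r-1)^2}.$$
The total error is therefore at most $c/(\tau-1)$. Take $\tau=2c+1$. □

## 3 Main results

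We use the following conditions on the coefficients:

(C1) $\Theta=0$ or $\sum_j\lambda_j<\infty$;

(C2) $\sum_j\lambda_j=\infty$ and $\{\lambda_j\}$ has an essential limit $\lambda$;

(C3) $\alpha_1^i\alpha_3^j=0$ whenever $i<j$.

In the theorem, *always* means for every $H$ and $C$, every $\kappa$-strict pseudo-contraction $T:C\to C$ with $F(T)\ne\emptyset$, and every $x\in C$.

**Theorem 3.1.** *Assume (1.4), and let $S_n$ be given by (1.3) with $T_j=T$ for all $j$.*

*(i) $\{S_nx\}$ always converges strongly if and only if (C1) holds.*

*(ii) $\{S_nx\}$ always converges weakly if and only if either (C1) holds, or (C2) and (C3) hold with $\lambda<1$. In the second case,*
$$\|S_nx-(1-\Theta)x-\Theta\xi_\lambda(t_n)\|\to0,$$
*and the weak limit $S=(1-\Theta)I+\Theta Q_\lambda$ is nonexpansive with $F(S)=F(T)$.*

*(iii) $\{S_nx\}$ always converges in finite-dimensional spaces if and only if either (C1) holds, or (C2) holds and $\sum_j\lambda_j(1-\lambda_j)=\infty$. Otherwise there is a counterexample in $\mathbb R^2$.*

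*Proof.* Steps 1–3 prove sufficiency, and Steps 4–6 prove necessity.

**Step 1.** *Condition (C1) gives strong convergence.*

We follow the usual argument [5–7]. For $m>n$, (2.2) gives
$$\|S_mx-S_nx\|\le\theta_1\cdots\theta_n\|U_{m,n+1}x-x\|\le2d\,\theta_1\cdots\theta_n\min\Big\{1,\sum_{j>n}\lambda_j\Big\}.$$
Under (C1), the right side tends to zero.

**Step 2.** *If (C2) holds with $\lambda<1$, then*
$$\|Y_{0,n}x-\xi_\lambda(t_n)\|\to0.\tag{3.1}$$

Choose $b\in(\lambda,1)$ and $k$ such that $\lambda_j\le b$ for $j>k$. Fix $s\ge1$. For large $n$, choose $m=m(n)$ with $s\le t_n-t_m\le s+1$. Then $m\to\infty$, so (2.6) and Lemma 2.3(a) give
$$\|Y_{m,n}x-\xi_\lambda(t_n-t_m)\|\to0.\tag{3.2}$$
Applying Lemma 2.3(b) to $Y_{k,m}$, we obtain
$$\limsup_n\|Y_{k,n}x-\xi_\lambda(t_n-t_k)\|^2\le\frac1{1-b}\int_{s-1}^\infty\|\xi_\lambda'\|^2.$$
Since $s$ is arbitrary, the left side is zero. Furthermore, $\|Y_{0,k}y-y\|\le t_k\|Ay\|$, while Lemma 2.1 gives
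$$A\xi_\lambda(t_n-t_k)\to0,\qquad\xi_\lambda(t_n)-\xi_\lambda(t_n-t_k)\to0.$$
This proves (3.1).

Suppose also that (C3) holds, and let $i$ be the first index with $\lambda_i>0$. Then $\theta_j=1$ for $j>i$. Hence $\Theta>0$ and
$$S_nx=(1-\Theta)x+\Theta Y_{0,n}x,\quad n\ge i.\tag{3.3}$$
Together with Lemma 2.1, this proves sufficiency in (ii) and the assertions about $S$.

**Step 3.** *The condition in (iii) is sufficient.*

Let $\dim H<\infty$. By Step 1, we may assume that $\Theta>0$, that (C2) holds, and that $\sum_j\lambda_j(1-\lambda_j)=\infty$. We first show that $Y_{k,n}x$ converges for each $k$. If $\lambda<1$, apply Step 2 to the sequence $\{\lambda_j\}_{j>k}$.

For $\lambda=1$ we use the familiar structure of limit sets (compare [10]). Let $\Omega$ be the compact set of cluster points of $\{V^lx\}$, and let $D$ be its convex hull. We have $V\Omega=\Omega$, and a nonexpansive surjection of a compact metric space is an isometry. So for a convex combination $y=\sum c_iy_i$ of points of $\Omega$,
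$$\begin{aligned}\Big\|Vy-\sum c_iVy_i\Big\|^2&=\sum_ic_i\|Vy-Vy_i\|^2-\sum_{i<j}c_ic_j\|Vy_i-Vy_j\|^2\\&\le\sum_ic_i\|y-y_i\|^2-\sum_{i<j}c_ic_j\|y_i-y_j\|^2=0.\end{aligned}$$
Thus every $R_\mu$ maps $D$ into itself and does not increase the distance to $D$. Relation (3.2) also holds for $\lambda=1$, and $\operatorname{dist}(\xi_1(t),D)\to0$. Letting first $n$ and then $s$ tend to infinity gives $\operatorname{dist}(Y_{k,n}x,D)\to0$.

By (2.4),
$$\|AY_{k,n}x\|^2\sum_{j=k+1}^n\lambda_j(1-\lambda_j)\le d^2.$$
Hence all cluster points of $\{Y_{k,n}x\}_n$ lie in $D\cap F(T)$. If $q,q'$ belong to this set, then $\|\cdot-q\|$ and $\|\cdot-q'\|$ are constant on $\Omega$. So $\langle\cdot,q-q'\rangle$ is constant on $D$, which forces $q=q'$. Therefore $Y_{k,n}x$ converges.

Put $\eta_k=\sum_{j>k}(1-\theta_j)$. Since $\Theta>0$, we have $\eta_0<\infty$ and $\eta_k\to0$. By (2.2),
$$\|U_{n,k+1}x-Y_{k,n}x\|\le2d\eta_k.$$
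For fixed $x$, the point $S_nx$ is the image of $U_{n,k+1}x$ under a nonexpansive mapping independent of $n$. Thus $\limsup_{m,n}\|S_mx-S_nx\|\le4d\eta_k$ for every $k$, and $\{S_nx\}$ converges.

For the rest of the proof, suppose that (C1) fails, so that
$$\Theta>0,\qquad\eta_0<\infty,\qquad t_n\to\infty.$$
It suffices to construct examples of nonexpansive mappings $V:D\to D$ with $D$ closed and convex and $V0=0$. Indeed, if $P_D$ is the metric projection, then $T=(VP_D-\kappa I)/(1-\kappa)$ is a $\kappa$-strict pseudo-contraction of $H$ that gives the same recursion (2.2) on $D$.

**Step 4.** *If $\{S_nx\}$ always converges in $\mathbb R^2$, then $\sum_j\lambda_j(1-\lambda_j)=\infty$ and (C2) holds.*

First let $V$ be the rotation through $\pi/2$. Then
$$\|S_nx-S_{n-1}x\|^2\ge2\Theta^2\lambda_n^2\|x\|^2\prod_{j<n}\big(1-2\lambda_j(1-\lambda_j)\big).$$
If $\sum_j\lambda_j(1-\lambda_j)<\infty$, the products stay away from zero, and $\lambda_n>1/2$ infinitely often. This contradicts convergence for $x\ne0$.

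Next take
$$V(a,z)=(0,(1-a^2)z),\qquad D=[0,\tfrac12]\times[0,\tfrac14].\tag{3.4}$$
This mapping is nonexpansive because $(1-a^2)^2+4a^2z^2\le1$ on $D$. Let $x=(\varepsilon,1/4)$ with $0<\varepsilon\le1/2$. Then $U_{n,j}x=(\varepsilon u_{n,j},z_{n,j})$, where
$$u_{n,n+1}=1,\qquad u_{n,j}=1-\theta_j+\theta_j(1-\lambda_j)u_{n,j+1}.$$
The numbers $u_{n,j}\in[0,1]$ are independent of $\varepsilon$ and nonincreasing in $n$. With $m_{n,j}=\theta_j(1-\varepsilon^2\lambda_ju_{n,j+1}^2)$, we have
$$4z_{n,1}=\sum_{j=1}^n(1-\theta_j)\prod_{i<j}m_{n,i}+\prod_{j=1}^nm_{n,j}.$$
The sum converges as $n\to\infty$ by dominated convergence. Since $z_{n,1}$ converges and $\Theta>0$, the product
$$\Pi_n=\prod_{j=1}^n(1-\varepsilon^2\lambda_ju_{n,j+1}^2)$$
converges as well.

Define
$$v_{n,j}=\prod_{i=j}^n(1-\lambda_i),\qquad\Sigma_n=\sum_{j=1}^n\lambda_ju_{n,j+1}^2,\qquad s_n=\sum_{j=1}^n\lambda_jv_{n,j+1}^2.$$
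Telescoping gives $\sum_{j\le n}\lambda_j(2-\lambda_j)v_{n,j+1}^2=1-v_{n,1}^2$. Hence
$$\tfrac12(1-v_{n,1}^2)\le s_n\le1.\tag{3.5}$$
The differences $\delta_{n,j}=u_{n,j}-v_{n,j}$ satisfy
$$0\le\delta_{n,j}\le1-\theta_j+(1-\lambda_j)\delta_{n,j+1}.$$
Summing these inequalities, we get
$$0\le\sum_{j=k+1}^n\lambda_j(u_{n,j+1}^2-v_{n,j+1}^2)\le2\sum_{j=k+1}^n\lambda_j\delta_{n,j+1}\le2\eta_k.$$
Each term with a fixed index $j$ converges as $n\to\infty$. Therefore $\Sigma_n-s_n$ converges, and $\Sigma_n$ is bounded.

Since $r\le-\log(1-r)\le r+r^2$ on $[0,1/4]$,
$$\Sigma_n\le-\varepsilon^{-2}\log\Pi_n\le(1+\varepsilon^2)\Sigma_n.$$
It follows that $\limsup\Sigma_n\le(1+\varepsilon^2)\liminf\Sigma_n$. Letting $\varepsilon\to0$ shows that $\Sigma_n$ converges. Hence $s_n$ converges to some $s$, and $s\in[1/2,1]$ by (3.5).

Put $\lambda=2-1/s\in[0,1]$. The recursion $s_n=\lambda_n+(1-\lambda_n)^2s_{n-1}$ gives
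$$s_n-s_{n-1}=s\lambda_n(\lambda_n-\lambda)+\lambda_n(2-\lambda_n)(s-s_{n-1}).\tag{3.6}$$
In particular, $\lambda_n(\lambda_n-\lambda)\to0$, so the positive part $(\lambda_n-\lambda)_+$ tends to zero. Summing (3.6) also gives
$$\sum_{j:\,t<t_j\le t+1}\lambda_j(\lambda_j-\lambda)\to0.$$
As $|r|=2r_+-r$, these two facts imply (2.6). This completes (iii).

**Step 5.** *Strong convergence can fail. If (C3) is false, weak convergence can fail too.*

Let $H=\mathbb R\oplus L^2(\mathbb R)\oplus\mathbb R$ and $D=[0,\frac12]\times\{y:\|y\|\le\frac14\}\times\mathbb R$. For a measurable function $\varphi$ with $|\varphi|\le1$, define $V:D\to D$ by
$$V(a,y,z)=\Big(\frac a2,\ G\big((1-a^2)y\big),\ a^2\int\varphi y^2\Big).$$
To check that $V$ is nonexpansive, we may omit $G$ by Lemma 2.4. The mapping $(a,y)\mapsto((1-a^2)y,a^2\int\varphi y^2)$ has partial derivatives of norm at most $\sqrt{1-a^2}$ in $y$ and at most $3a/4$ in $a$. The claim follows from
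$$\tfrac14\dot a^2+\Big(\sqrt{1-a^2}\,\|\dot y\|+\tfrac34a|\dot a|\Big)^2\le\tfrac14\dot a^2+\|\dot y\|^2+\tfrac9{16}\dot a^2\le\dot a^2+\|\dot y\|^2.$$

Take $x=(1/2,\gamma_\tau/4,0)$ and write $U_{n,j}x=(a_{n,j},y_{n,j},z_{n,j})$. The first two components are nonnegative and independent of $\varphi$. From
$$a_{n,j}=\tfrac12(1-\theta_j)+\theta_j(1-\tfrac12\lambda_j)a_{n,j+1}\tag{3.7}$$
we get $\sum_{j\le n}\lambda_ja_{n,j+1}\le1+\eta_0$. Writing $a=a_{n,j+1}$, we also have the pointwise inequality
$$y_{n,j}\ge\theta_j(1-\lambda_ja^2)G_{\mu_{n,j}}y_{n,j+1},\qquad\mu_{n,j}=\frac{\lambda_j(1-a^2)}{1-\lambda_ja^2}\in[\tfrac34\lambda_j,\lambda_j].$$
Since $1-\lambda_ja^2\ge e^{-\lambda_ja}$, homogeneity and order preservation give
$$y_{n,j}\ge c_0\,G_{\mu_{n,j}}\cdots G_{\mu_{n,n}}\gamma_\tau,\qquad c_0=\tfrac14\Theta e^{-1-\eta_0}.$$
For fixed $j$, the sum of these steps tends to infinity with $n$. The mass of $g_t$ on any bounded interval tends to zero as $t\to\infty$. Hence Lemma 2.4 yields
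$$\liminf_n\int_{|r|>\rho}y_{n,j}(r)^2\,dr\ge c_0^2/4,\quad\forall j\ge1,\ \rho>0.\tag{3.8}$$
With $j=1$, this excludes strong convergence and completes (i).

Now suppose that (C3) fails. Let $i$ be the first index with $\lambda_i>0$, and choose $j>i$ with $\theta_j<1$. By (3.7), $a_{n,i+1}\ge\Theta2^{-j}(1-\theta_j)$ for $n\ge j$. Expanding the recursion for the third component gives $z_{n,1}=\int\varphi f_n$, where $f_n\in L^1(\mathbb R)$ is independent of $\varphi$ and
$$f_n\ge\Theta\lambda_ia_{n,i+1}^2y_{n,i+1}^2.$$
By (3.8), the vectors $\big(\int_k^{k+1}f_n\big)_{k\in\mathbb Z}$ do not converge in $\ell^1(\mathbb Z)$. Schur's theorem states that every weakly Cauchy sequence in $\ell^1$ converges in norm. So there is a $\varphi$, bounded by $1$ and constant on each $[k,k+1)$, for which $z_{n,1}$ diverges. For this $\varphi$, the sequence $\{S_nx\}$ has no weak limit.

**Step 6.** *Weak convergence can fail if $\lambda=1$.*

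By Steps 4 and 5, the only remaining case of (ii) is that in which (C2) holds with $\lambda=1$, (C3) holds, and $\sum_j\lambda_j(1-\lambda_j)=\infty$. By (3.3), it suffices to make $Y_{0,n}x$ diverge weakly.

We shall construct a mapping that transports a rectangular pulse without loss, but stores part of a blurred pulse in one fixed coordinate. The relaxed steps will produce the blurring.

*Blocks of indices.* Call $j$ *long* if $\lambda_j>1/2$, and put
$$e(k,n)=\sum_{j=k+1}^n\lambda_j(1-\lambda_j).$$
Let $\varepsilon_k$ be the supremum over $t\ge t_k$ of the sums in (2.6), so that $\varepsilon_k\to0$. If $(k,n]$ contains exactly $l$ long indices, then
$$t_n-t_k\le l+2e(k,n),\qquad e(k,n)\le\varepsilon_k(t_n-t_k+1).$$
Once $\varepsilon_k\le1/4$, this gives $e(k,n)\le2(l+1)\varepsilon_k$. In particular, there are infinitely many long indices, because $t_n\to\infty$. Rounding the steps to $0$ or $1$ in (2.3), we obtain for such blocks
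$$\|Y_{k,n}y-V^ly\|\le4e(k,n)\le8(l+1)\varepsilon_k,\qquad\|y\|\le1.\tag{3.9}$$
This bound holds for every nonexpansive $V$ with $V0=0$.

*The mapping.* Put $L_m=2^m$ for $m\ge0$. Integers $N_m\ge L_m$ will be chosen below. Let $H$ be the $\ell^2$ space with coordinates
$$z,\qquad u_{m,i}\ (1\le i\le N_m),\qquad v_{m,i}\ (1\le i\le L_m),\qquad m\ge0.$$
Define $V:H\to H$ as follows, with primes denoting the coordinates of the image:
$$\begin{aligned}u'_{m,i+1}&=u_{m,i}\quad(i<N_m),\qquad u'_{0,1}=0,\\ v'_{m,i+1}&=v_{m,i}\quad(i<L_m),\qquad v'_{m,1}=u_{m,N_m}/\sqrt2,\\ u'_{m+1,1}&=\max\{u_{m,N_m}/\sqrt2,\ v_{m,L_m}\},\\ z'&=\Big(z^2+\sum_m\big(\min\{u_{m,N_m}/\sqrt2,\ v_{m,L_m}\}\big)^2\Big)^{1/2}.\end{aligned}$$
Up to relabelling, $V$ splits certain coordinates isometrically in two, sorts disjoint pairs of coordinates, and replaces one group of coordinates by its norm. Each operation is nonexpansive, and $V0=0$. Since $z'\ge z$, no $R_\mu$ decreases the coordinate $z$.

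Consider an orbit of $V$ for which all $v_{m,i}$ of stage $m$ vanish initially. Let $f(t)$ be its coordinate $u_{m,N_m}$ at time $t$, with $f(t)=0$ for $t<0$. Then $v_{m,L_m}(t)=f(t-L_m)/\sqrt2$, and hence
$$\begin{aligned}u_{m+1,1}(t+1)&=\max\{f(t),f(t-L_m)\}/\sqrt2,\\ z(t+1)^2&\ge z(t)^2+\tfrac12\big(\min\{f(t),f(t-L_m)\}\big)^2.\end{aligned}\tag{3.10}$$

For $0\le b\le N_m-L_m$, let $w_{m,b}$ be the unit vector with $u_{m,i}=L_m^{-1/2}$ for $b<i\le b+L_m$ and all other coordinates zero. On the span of the $w_{m,b}$ with $b<N_m-L_m$, the mapping $V$ is linear and $Vw_{m,b}=w_{m,b+1}$.

For the orbit of $w_{m,0}$, the functions $f(t)$ and $f(t-L_m)$ have disjoint adjacent supports. Their minimum vanishes, and their maximum is constant on an interval of length $2L_m$. Thus $V^{N_m+L_m}w_{m,0}=w_{m+1,0}$. Taking $x=w_{0,0}$, we have
$$V^{\tau_m}x=w_{m,0},\qquad\tau_m=\sum_{i<m}(N_i+L_i).\tag{3.11}$$

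*Choice of the lengths.* Suppose that $N_0,\ldots,N_{m-1}$, and hence $\tau_m$, are known. Write $L=L_m$. Choose $m\le k_0<k_1<k_2\le n_m$ such that

* $(k_0,k_1]$ contains exactly $(m+2)L$ long indices;
* $L^2\le e(k_1,k_2)\le L^2+1$;
* $(k_2,n_m]$ contains exactly $\tau_m$ long indices.

Take $k_0$ so large that (3.9) applies to the first and third blocks with error at most $1/(m+1)$. This requirement does not depend on the lengths still to be chosen.

Let $B$ be a sum of independent Bernoulli variables with parameters $\lambda_j$, $k_1<j\le k_2$. Its variance is $e(k_1,k_2)$. Put $\beta=\mathbb EB$ and $M=\lceil\beta\rceil+mL$, and define
$$N_m=\begin{cases}k_2+L+1,&m\text{ odd},\\ M+L+1,&m\text{ even}.\end{cases}$$
This completes the definition of $V$. By (3.9) and (3.11),
$$\|Y_{k_2,n_m}x-w_{m,0}\|\le1/(m+1).\tag{3.12}$$

*Odd $m$.* The point $Y_{0,k_2}w_{m,0}$ is a convex combination of $w_{m,0},\ldots,w_{m,k_2}$, so its coordinate $z$ is zero. By (3.12),
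$$z(Y_{0,n_m}x)\to0\quad\text{along odd }m.\tag{3.13}$$

*Even $m$.* Let $B_i$ be the partial sums of $B$, in the order in which the steps are applied, and put $\tilde y_i=\sum_{b\le M}\mathbb P(B_i=b)w_{m,b}$. If the next step is $\mu$, then
$$R_\mu\tilde y_i=\tilde y_{i+1}+\mu\,\mathbb P(B_i=M)\,w_{m,M+1}.$$
The coefficients $\mu\,\mathbb P(B_i=M)$ add up to $\mathbb P(B>M)$. So, for $\tilde y=\sum_{b\le M}\mathbb P(B=b)w_{m,b}$ and $m\ge2$, Chebyshev's inequality gives
$$\|Y_{k_1,k_2}w_{m,0}-\tilde y\|\le\mathbb P(B>M)\le2/m^2.\tag{3.14}$$

Apply (3.10) to the orbit of $\tilde y$. Let $i$ be one of the $L$ integers in $[\lceil\beta\rceil,\lceil\beta\rceil+L)$, and put $t=N_m-i$. Then $L\le t<(m+2)L$, and
$$f(t)=L^{-1/2}\,\mathbb P(i-L\le B<i),\qquad f(t-L)=L^{-1/2}\,\mathbb P(i\le B<i+L).$$
Both intervals have length $L$ and lie in $[\beta-L,\beta+2L]$.

By Lindeberg's central limit theorem, the distribution function of $(B-\beta)/L$ tends uniformly to the standard normal one as $m\to\infty$. Every unit interval in $[-1,2]$ has normal probability greater than $0.135$. Hence, for large $m$, both probabilities above exceed $1/8$. Summing (3.10) over these $L$ times gives
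$$z\big(V^{(m+2)L}\tilde y\big)\ge1/\sqrt{128}.$$
By (3.9), (3.12) and (3.14), the distance from $Y_{k_0,n_m}x$ to $V^{(m+2)L}\tilde y$ tends to zero. The remaining factors do not decrease $z$. Therefore
$$\liminf z(Y_{0,n_m}x)\ge1/\sqrt{128}\quad\text{along even }m.$$
Together with (3.13), this shows that $\{Y_{0,n}x\}$ has no weak limit. □

## 4 Applications

We first state the result for Mann's iteration in the notation of (1.1).

**Theorem 4.1.** *Let $\kappa\le\alpha_n\le a<1$. The sequence $\{M_1M_2\cdots M_nx\}$ always converges weakly if and only if $\alpha_n\to\alpha$ for some $\alpha>\kappa$. Its limit is then the weak limit of $\{(\alpha I+(1-\alpha)T)^nx\}$. In finite dimensions, it always converges if and only if $\{\alpha_n\}$ converges and $\sum_n(\alpha_n-\kappa)=\infty$.*

*Proof.* Here $\Theta=1$, (C3) holds, and $\lambda_n=(1-\alpha_n)/(1-\kappa)$ is bounded away from zero. So (C1) fails and essential limits are ordinary limits. Apply Theorem 3.1. □

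The method also produces common fixed points of a finite family repeated periodically.

**Theorem 4.2.** *Let $N\ge2$. Assume (1.4), $\alpha_3^j=0$ for all $j$, $\sum_j\lambda_j=\infty$ and $\sum_j|\lambda_{j+1}-\lambda_j|<\infty$. Then $\{S_nx\}$ converges weakly for every $x$ and every $N$-periodic family of $\kappa$-strict pseudo-contractions with a common fixed point if and only if $\lambda_j\to0$. In that case the limit belongs to $\bigcap_{i=1}^NF(T_i)$.*

*Proof.* Suppose that $\lambda_j\to0$. Let $p$ be a common fixed point, $d=\|x-p\|$ and $A_i=(1-\kappa)(I-T_i)$. Let
$$\xi'=-\frac1N\sum_{i=1}^NA_i\xi,\qquad\xi(0)=x,\qquad g=\frac1N\sum_{i=1}^N\|A_i\xi\|.$$
By (2.1), $(\|\xi-p\|^2)'\le-g^2$. Thus $g$ is square integrable, and $g(t)\to0$ because $g$ is Lipschitz. By Lemma 2.1, $\xi(t)$ has a weak limit $q$. The demiclosedness principle shows that $A_iq=0$ for every $i$.

Put $\mu_l=\lambda_{lN}$ and $W_l=(I-\mu_lA_1)\cdots(I-\mu_lA_N)$. Bounded variation gives $\sum_l\mu_l=\infty$. Fix $k$ with $\mu_l\le1/2$ for $l>k$.

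For such an $l$ with $\mu_l>0$, apply Lemma 2.2 successively to $A_N,\ldots,A_1$, with $J=[s,s+N\mu_l]$ and $\omega=\xi$. Start from $\zeta=\xi(s)$ and subtract $N^{-1}\int_JA_i\xi$ at each application. The last comparison point is $\xi(s+N\mu_l)$. All comparison points, and all $\xi(r)$ with $r\in J$, lie within $\int_Jg$ of $\xi(s)$. Hence
$$\|W_ly-\xi(s+N\mu_l)\|^2\le\|y-\xi(s)\|^2+8N^2\mu_l^2\int_Jg^2.$$
With $\sigma_m=N\sum_{l=k+1}^m\mu_l$, summation gives
$$\|W_{k+1}\cdots W_mx-\xi(\sigma_m)\|^2\le8N^2\int_0^{\sigma_m}h_m(r)^2g(r)^2\,dr,$$
where $h_m(r)$ is the step $\mu_l$ in use at time $r$. For fixed $r$, its index $l$ tends to infinity with $m$. The right side therefore tends to zero by dominated convergence.

Now compare $S_nx$ with this product for $m=\lfloor n/N\rfloor$. The innermost incomplete period contributes $o(1)$, since $\lambda_j\to0$. The outermost $kN$ factors contribute $o(1)$, since $g(\sigma_m)\to0$. Equalizing the steps within each remaining period, as in (2.3), we obtain
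$$\limsup_n\|S_nx-\xi(\sigma_m)\|\le2dN\sum_{j>kN}|\lambda_{j+1}-\lambda_j|.$$
Every weak cluster point of $\{S_nx\}$ is within this distance of $q$. Letting $k\to\infty$ proves that $S_nx\rightharpoonup q$.

Conversely, suppose that $\lambda_j\to\lambda>0$. On the rectangle in (3.4), take
$$V_1(a,z)=(0,z),\qquad V_2(a,z)=(0,(1-a^2)z),\qquad x=(\tfrac12,\tfrac14),\tag{4.1}$$
and $V_i=I$ for $2<i\le N$. Pass to strict pseudo-contractions as in the proof of Theorem 3.1. Along $n\equiv2$ and $n\equiv1\pmod N$, the second coordinate of $S_nx$ tends respectively to
$$\frac14\prod_{l\ge0}\Big(1-\frac\lambda4(1-\lambda)^{4l}\Big)\qquad\text{and}\qquad\frac14\prod_{l\ge0}\Big(1-\frac\lambda4(1-\lambda)^{4l+2}\Big),$$
where $0^0=1$. The passage to the limit is justified because, at any stage, the sum of $\lambda_ja^2$ over the remaining uses of $V_2$ is at most the current value of $a$. The two limits are different. □

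For unrestricted infinite families, the distinction between weak and strong convergence disappears.

**Theorem 4.3.** *Assume (1.4). If (C1) holds, then $\{S_nx\}$ converges strongly for every $x$ and every family $\{T_j\}$ of $\kappa$-strict pseudo-contractions with a common fixed point. If (C1) fails, then $\{S_nx\}$ has no weak limit for some such family and some $x$.*

*Proof.* Step 1 does not use the equality of the $T_j$, so it proves the first assertion.

Suppose that (C1) fails. By Step 5 we may assume (C3), and then, as in (3.3), we may disregard the anchors. Divide the indices into consecutive blocks whose sums $\sum\lambda_j$ tend to infinity. Use the mappings $V_1$ and $V_2$ of (4.1) on alternate blocks, with the same $x$.

When $n$ ends a $V_1$-block, that block acts first and makes $a$ tend to zero, so the final value of $z$ tends to $1/4$. When $n$ ends a $V_2$-block, (3.5) applied to that block shows that the final value of $z$ is at most $\frac14e^{-1/8}+o(1)$. Hence $\{S_nx\}$ diverges. □
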